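# Credal nets under epistemic irrelevance can need exponentially many layers of probability

Claude

*Autonomous unpublished manuscript*

**Abstract.** The joint set of desirable gambles of a credal net under epistemic irrelevance can be represented by lexicographic probabilities, and for $n$ binary variables $2^n$ layers always suffice. We show that this trivial bound is optimal up to a constant factor. For every $n\geq26$ we construct a forest on $n$ binary nodes, with fair coins at the roots and vacuous models at the leaves, and events $A\subset B$ such that the upper probability of $A$ given $B$ is $1$. Yet no compatible lexicographic probability with at most $2^{n-13}$ layers gives $A$ a conditional probability above $1/2$. By contrast, for binary nets whose local models are sets of strictly desirable gambles, linearly many layers suffice if these models are precise or if the graph orders the nodes totally.

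## 1. Introduction

De Bock and de Cooman [1] showed how local sets of desirable gambles combine into the smallest coherent joint that satisfies the irrelevance assessments of a graph. Their proof of coherence uses Bayesian nets with positive probabilities. To show that a gamble is *not* in the joint, they turn to maximal sets of desirable gambles. These correspond to lexicographic probabilities, which are sequences of mass functions called layers. A maximal set on $n$ binary variables has $2^n$ layers. One might hope to improve their construction into a representation with few layers, at least when the graph is sparse and the local models are simple.

We show that this is impossible. For $n\geq26$, a forest of fair coins and vacuous binary leaves can require more than $2^{n-13}$ layers (Theorem 8). With fewer layers, a conditional upper probability drops from $1$ to at most $1/2$. Theorem 9 expresses the same obstruction in ordinary probabilities. Propositions 3 and 4 show that it disappears for precise nets and for totally ordered ones, when the local models are sets of strictly desirable gambles.

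The construction in Ref. [1] was developed further in Ref. [2], and De Bock [3] describes the joint through full conditional measures. Lexicographic probabilities and layers of probability zero are studied in Refs. [4, 5], and their relation to desirability in Refs. [6, 7]. Refs. [8, 9] examine how they interact with independence. We know of no earlier lower bound on the number of layers that a credal net requires. The hardness results of Mauá et al. [10] concern running time, and they hold even for positive probabilities, where one layer is enough.

Three ingredients of our construction have relatives elsewhere. The constraints in our forest are the no-signalling conditions of physics [11]. Our wires resemble snake-in-the-box paths, which Hartarsky [12] used to slow down bootstrap percolation. Long chains of constraints that amplify small errors are familiar from conic programming [13]. We use no results from these three papers. All proofs are in Appendix A.

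## 2. Sets of desirable gambles and their layers

### 2.1. Coherence.

A gamble is a real map on a finite non-empty set $\mathcal X$. We write $f>0$ if $f\geq0$ and $f\neq0$, and $\mathbb I_B$ for the indicator of an event $B$. A set $\mathcal D$ of gambles is *coherent* if it is closed under sums and positive scaling, contains every $f>0$, and contains no $f\leq0$. For non-empty $B$, it determines the conditional upper expectation
$$\overline E(f|B):=\inf\{\mu\in\mathbb R:\mathbb I_B(\mu-f)\in\mathcal D\}.$$
Upper probabilities are the case $\overline E(A|B):=\overline E(\mathbb I_A|B)$.

### 2.2. Lexicographic probabilities.

A *lexicographic probability* is a finite sequence $\pi=(p_1,\dots,p_r)$ of probability mass functions, its *layers*. Their supports may overlap and need not cover $\mathcal X$. Let $E_\pi(f):=(E_{p_1}(f),\dots,E_{p_r}(f))$, and let $\geq_L$ be the lexicographic order. We call $\pi$ *compatible* with $\mathcal D$ if $E_\pi(f)\geq_L0$ for all $f\in\mathcal D$.

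A layer *reaches* an event $B$ if it gives $B$ positive probability, and $\pi$ reaches $B$ if one of its layers does. The first such layer $p_k$ is said to *open* $B$. We then put $\pi(f|B):=E_{p_k}(f|B)$ and $\pi(A|B):=p_k(A|B)$.

### 2.3. Depth.

The following is a consequence of known separation results.

**Proposition 1.** *Let $\mathcal D$ be coherent and $B$ non-empty. Then $\overline E(f|B)$ is the supremum of $\pi(f|B)$ over all compatible $\pi$ that reach $B$. It suffices to consider those with at most $|\mathcal X|$ layers.*

The *depth* of $\mathcal D$ is the smallest $r$ such that, for all $f$ and $B$, it suffices to consider those with at most $r$ layers. Suppose that
$$\mathcal D=\{f:E_\pi(f)>_L0\text{ for all }\pi\in\Pi\}$$
for some family $\Pi$. The proof of Proposition 1 shows that the depth is then at most the largest number of layers in $\Pi$. A lower bound on the depth therefore applies to every such representation.

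## 3. Credal nets under epistemic irrelevance

### 3.1. The joint model.

Consider a directed acyclic graph with a set $G$ of $n$ nodes. Each node $s$ carries a variable $X_s$ with values in a finite set $\mathcal X_s$. The elements of $\mathcal X_G:=\times_{s\in G}\mathcal X_s$ are called *configurations*. Let $P(s)$ be the parents of $s$, let $D(s)$ be its descendants, and let $PN(s):=G\setminus(\{s\}\cup D(s))$.

A *context* of $s$ is an event $Z=\{X_{PN(s)}=x_{PN(s)}\}$. It fixes a value $x_{P(s)}$ of the parents, for which we are given a coherent local model $\mathcal D_{s\rfloor x_{P(s)}}$ on $\mathcal X_s$. By Ref. [1, Theorem 5], the smallest coherent joint that has these local models and satisfies the irrelevance assessments of the graph is
$$\mathcal D_G=\operatorname{posi}\{\mathbb I_Zg:\ s\in G,\ Z\text{ a context of }s,\ g\in\mathcal D_{s\rfloor x_{P(s)}}\},$$
where $\operatorname{posi}$ takes finite positive linear combinations. Compatibility with the net, and the depth of the net, refer to $\mathcal D_G$.

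### 3.2. Local uncertainty models.

From now on, every local model is a set of *strictly desirable* gambles [14]. This means that
$$\mathcal D_{s\rfloor x_{P(s)}}=\{g:g>0\}\cup\{g:E_q(g)>0\text{ for all }q\in\mathcal K_{s|x_{P(s)}}\}$$
for some non-empty closed convex set $\mathcal K_{s|x_{P(s)}}$ of mass functions. The model is *precise* if this set is a singleton, and *vacuous* if it contains all mass functions. A *fair coin* is the precise uniform model on $\{0,1\}$. Fair coins and vacuous models both have depth one.

The next proposition is the lexicographic form of the description in Ref. [3, Eq. (9)].

**Proposition 2.** *A lexicographic probability is compatible with the net if and only if $p_k(X_s|Z)\in\mathcal K_{s|x_{P(s)}}$ whenever a layer $p_k$ opens a context $Z$ of a node $s$.*

Thus a context places no constraint on the layers after the one that opens it. In particular, compatibility is preserved by truncating a sequence, by appending another compatible sequence, and by deleting a layer that opens no configuration.

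### 3.3. Nets of small depth.

If all local lower probabilities are positive, the chain rule shows that the first layer of any compatible sequence reaches every configuration, so the depth is one. Zero probabilities in a precise net cost only a little more.

**Proposition 3.** *A net with $n$ nodes and precise local models has depth at most $n+2$.*

We say that a net *splits in series* into the blocks $G_1,\dots,G_m$ if these partition $G$, and every node of $G_j$ descends from every node of $G_i$ whenever $i<j$.

**Proposition 4.** *A net that splits in series into $G_1,\dots,G_m$ has depth at most $\sum_j|\mathcal X_{G_j}|$.*

In particular, a binary net whose nodes are totally ordered by descent has depth at most $2n$.

## 4. Constructing a deep joint

### 4.1. Stars and lines.

A *star* of size $b$ consists of a binary root that is a fair coin, and $b-1$ binary children with vacuous local models. A *state* of the star is a joint value of its nodes, and the *side* of a state is the value of the root.

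In a disjoint union of stars, a *line* is obtained by fixing the states of all stars but one. The root of the remaining star divides the line into two sides. A mass function is *balanced* on the line if it gives the two sides equal mass. Lines are exactly the contexts of the roots, so Proposition 2 takes the following form:

> A lexicographic probability is compatible if and only if each layer is balanced on every line that it opens.

For $b\geq2$, we call the two states in which all children equal $0$ *reserved*. They are on opposite sides. The other $2^b-2$ states are *ordinary*, and we number them $1,2,\dots$ so that their sides alternate.

### 4.2. Wires.

Consider a collection of stars of size at least two. A tuple of their states is an *address*. It is *ordinary* if all its coordinates are. Lines of addresses are defined as above.

A *wire* is a sequence of at least two distinct ordinary addresses in which any two consecutive terms lie on opposite sides of a common line, and this line contains no other term. We call these lines the *wire lines*. A wire can cover a constant fraction of all addresses.

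**Proposition 5.** *For every $\nu\geq24$, there is a collection of stars of size at least two, with $\nu$ nodes in total, that has a wire with at least $2^{\nu-10}$ terms.*

### 4.3. The net and the events.

Fix $n\geq26$ and put $T:=2^{n-13}$. Take the stars of Proposition 5 for $\nu=n-2$, and write the first $2T$ terms of their wire as
$$x_1,y_1,x_2,y_2,\dots,x_T,y_T.$$
Let $\Lambda_t$ be the line through $x_t$ and $y_t$. For $t<T$, let $\Lambda'_t$ be the line through $y_t$ and $x_{t+1}$.

We complete the net with one more star of size two, the *switch*. Its states are $\alpha_0,\alpha_1$ on one side and $\beta,\gamma$ on the other. A configuration is a pair $(w,z)$ of an address and a switch state. Every line of the net is either the *switch line* at some address, or has the form $\Lambda\times\{z\}$ for a line $\Lambda$ of addresses.

Let $a_t:=\alpha_{t\bmod2}$ and $c_t:=a_{t+1}$, and define
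$$Q_t:=\{x_t,y_t\}\times\{a_t,\beta\},\qquad o_t:=(y_t,c_t).$$
The idea is that the four lines around the square $Q_t$ will keep $o_t$ out of the layer that first reaches $Q_t$, while a fifth line ties $o_t$ to the next square. Two preliminary layers will open the lines that would interfere with this.

Call a line $\Lambda$ of addresses *ordinary* if its fixed coordinates are ordinary. It then contains exactly two non-ordinary addresses, which form a set $R(\Lambda)$. Each address with exactly one reserved coordinate belongs to exactly one such set. For ordinary $\Lambda$, let
$$H(\Lambda):=\begin{cases}\{c_t,\gamma\}&\text{if }\Lambda=\Lambda_t,\\ \{a_t,\beta\}&\text{if }\Lambda=\Lambda'_t,\\ \{\alpha_0,\alpha_1,\beta,\gamma\}&\text{otherwise.}\end{cases}$$
We use the following pairwise disjoint sets of configurations:

- $U_1$, the configurations whose address has at least two reserved coordinates;
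- $U_2$, the union of $R(\Lambda)\times H(\Lambda)$ over all ordinary $\Lambda$;
- $V_1:=Q_1$, then $V_t:=\{o_{t-1}\}\cup Q_t$ for $2\leq t\leq T$, and $V_{T+1}:=\{o_T\}$.

The configurations outside all these sets are *forbidden*, and they form a set $F$. Our two events are
$$A:=\{o_T\},\qquad B:=A\cup F.$$

**Proposition 6.** *The sequence $\pi^*$ of uniform mass functions on $U_1,U_2,V_1,\dots,V_{T+1}$, in this order, is compatible with the net, and $\pi^*(A|B)=1$.*

To show that no short sequence can do the same, we allow small errors. A mass function $p$ is *$\varepsilon$-fair* if the masses of the two sides of each line $Z$ differ by at most $\varepsilon p(Z)$. In other words, every coin has a probability within $\varepsilon/2$ of $1/2$ in each of its contexts of positive probability.

**Proposition 7.** *For $0<\varepsilon\leq1/100$, every $\varepsilon$-fair mass function $p$ satisfies*
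$$p(A)\leq(10\varepsilon)^T+\frac{1+17\varepsilon}{1-10\varepsilon}\,p(F).$$

### 4.4. The main results.

These two propositions lead to our main theorem. Its case $d=0$ is the net that we have just constructed.

**Theorem 8.** *Let $d\geq0$ and $n\geq d+26$ be integers. There is a disjoint union of stars with $n$ nodes, with events $A\subset B$, such that $\overline E(A|B)=1$, while*
$$\pi(A|B)\leq\frac1{1+2^d}$$
*for every compatible $\pi$ that reaches $B$ and has at most $2^{n-d-13}$ layers. In particular, for $n\geq26$, the largest depth of a net with $n$ binary nodes lies between $2^{n-13}$ and $2^n$.*

So $\Omega(2^n)$ layers are needed even to approximate conditional upper probabilities within a fixed additive error less than $1$. No upper probability in this example is zero, because the uniform mass function is compatible.

In terms of ordinary probabilities, the number of layers becomes an exponent.

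**Theorem 9.** *Consider the net and events of Section 4.3, and let $0<\varepsilon\leq1/100$.*

1. *Every $\varepsilon$-fair $p$ with $p(B)>0$ and $p(A|B)\geq2/3$ has $p(B)\leq5(10\varepsilon)^T$.*
2. *Some $\varepsilon$-fair $p$ has $p(A|B)=1$ and $p(B)\geq(2^{-n}\varepsilon)^{T+3}$.*

A common way to avoid zero probabilities is to require every local conditional probability to be at least some $\eta>0$. This gives $p(B)\geq\eta^n$. An $\varepsilon$-fair mass function of this kind can therefore attain $p(A|B)\geq2/3$ only if $\eta^n\leq5(10\varepsilon)^T$, where $T=2^{n-13}$.

The event $B$ is not of the form $\{X_I=x_I\}$. It can be made so, at the price of one node with a large local table.

**Corollary 10.** *Add to the net of Section 4.3 a binary child $e$ of all its nodes, with the precise local models that give probability one to $X_e=\mathbb I_B$. Then $\overline E(A|X_e=1)=1$. Every compatible $\pi$ that reaches $\{X_e=1\}$ and has at most $T$ layers satisfies $\pi(A|X_e=1)\leq1/2$.*

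Finally, Proposition 4 is also sharp up to a constant factor.

**Corollary 11.** *Let $n_1,\dots,n_m\geq26$. Among the binary nets with strictly desirable local models that split in series into blocks of these sizes, the largest depth lies between $2^{-13}\sum_j2^{n_j}$ and $\sum_j2^{n_j}$.*

## 5. Conclusions

The joint of Ref. [1] can be as deep as an arbitrary coherent set, up to a constant factor, even when each local model is a fair coin or vacuous. The depth comes from the interaction between imprecision and nodes that the graph leaves unordered. Sets of desirable gambles describe this joint with one short formula, whereas any equivalent family of lexicographic probabilities must contain a member with exponentially many layers.

Our bounds concern representations, and we draw no conclusion about running time. We have not tried to optimise the constant $2^{-13}$, and we do not determine the largest depth for each individual graph.

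## Appendix A. Proofs

**Proof of Proposition 1.** Suppose that $\mathbb I_B(\mu-f)\in\mathcal D$, that $\pi$ is compatible, and that its layer $p_k$ opens $B$. The earlier layers give this gamble expectation zero, so $p_k$ gives it a non-negative expectation. Hence $\pi(f|B)\leq\mu$, and therefore $\pi(f|B)\leq\overline E(f|B)$.

Conversely, let $\mu<\overline E(f|B)$, so that $g:=\mathbb I_B(\mu-f)\notin\mathcal D$. We use the following result [7, Propositions 8 and 15]: if $\mathcal D$ is coherent and $g\notin\mathcal D$, there is a $\pi$ with $|\mathcal X|$ layers such that $E_\pi(h)>_L0\geq_LE_\pi(g)$ for all $h\in\mathcal D$. This $\pi$ reaches $B$, because $\mathbb I_B\in\mathcal D$. The inequality for $g$ then gives $\pi(f|B)\geq\mu$. ∎

**Proof of Proposition 2.** The lexicographically non-negative vectors form a convex cone, so it is enough to test compatibility on the generators $\mathbb I_Zg$.

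Assume the stated condition. If $\pi$ does not reach $Z$, or if $g>0$, all entries of $E_\pi(\mathbb I_Zg)$ are non-negative. Otherwise $g$ has positive expectation throughout $\mathcal K_{s|x_{P(s)}}$. The first non-zero entry then comes from the layer that opens $Z$, and it is positive.

Conversely, suppose that $p_k$ opens $Z$ and $p_k(X_s|Z)\notin\mathcal K_{s|x_{P(s)}}$. By strict separation, some $g$ has positive expectation throughout $\mathcal K_{s|x_{P(s)}}$ while $E_{p_k}(g|Z)<0$. Then $E_\pi(\mathbb I_Zg)<_L0$. ∎

**Proof of Proposition 3.** Denote the local mass functions by $q(\cdot|x_{P(s)})$. Let $\pi=(p_1,\dots,p_r)$ be compatible, and truncated so that $p_r$ opens $B$. Let $U$ be the set of configurations reached by $p_1,\dots,p_{r-1}$.

For a configuration $x$, let $\ell(x)$ be the number of zeros among the $n$ factors $q(x_s|x_{P(s)})$, and let $\omega(x)$ be the product of the non-zero ones. For $k=0,\dots,n$, let $p'_k$ be proportional to $\omega$ on $\{x\in U:\ell(x)=k\}$ and zero elsewhere, omitting $p'_k$ if this set is empty. Put $\pi':=(p'_0,\dots,p'_n,p_r)$. Since $U\cap B=\emptyset$, we have $\pi'(f|B)=\pi(f|B)$. It remains to show that $\pi'$ is compatible.

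Let $Z$ be a context of $s$. If $Z\cap U=\emptyset$, only $p_r$ can open $Z$, in either sequence, and there is nothing to check. Otherwise some $p_j$ with $j<r$ opens $Z$ in $\pi$. For $t\in\{s\}\cup D(s)$, every context of $t$ that meets $Z$ is contained in $Z$. So $p_j$ opens each such context that it reaches. Proposition 2 and the chain rule give
$$p_j(x|Z)=\prod_{t\in\{s\}\cup D(s)}q(x_t|x_{P(t)})\qquad\text{for }x\in Z.$$
Hence $U$ contains the subset $Z^\circ$ of $Z$ on which this product is positive.

The factors for the remaining nodes are constant on $Z$, because $PN(s)$ contains the parents of each of its elements. So $Z^\circ$ is exactly the set where $\ell$ is minimal on $Z$, and $\omega$ is proportional to $p_j$ on $Z^\circ$. The layer of $\pi'$ that opens $Z$ therefore has the same conditional on $Z$ as $p_j$. ∎

**Proof of Proposition 4.** We use induction on $m$, the case $m=1$ being Proposition 1. Put $G':=G\setminus G_1$. The nodes of $G_1$ form a net $\mathcal N_1$. For each $x\in\mathcal X_{G_1}$, the nodes of $G'$ form a net $\mathcal N^x$, in which any parents in $G_1$ take their values from $x$. Let $\pi^x$ be the sequence of conditionals on $\mathcal X_{G'}$, given $x$, of those layers of $\pi$ that reach $x$.

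We have $PN(s)\subseteq G_1$ for $s\in G_1$, and $PN(s)\supseteq G_1$ for $s\in G'$. Proposition 2 therefore yields:

$(*)$ $\pi$ is compatible if and only if its sequence of marginals on $G_1$ is compatible with $\mathcal N_1$, and $\pi^x$ is compatible with $\mathcal N^x$ for each $x$ that $\pi$ reaches.

Let $\pi=(p_1,\dots,p_r)$ be compatible, with $p_r$ opening $B$, and let $\mu:=\pi(f|B)$. Let $U\subseteq\mathcal X_{G_1}$ be the set reached by $p_1,\dots,p_{r-1}$. Write $\rho^x$ for the first layer of $\pi^x$ and $B^x$ for the section of $B$ at $x$. Note that $\rho^x(B^x)=0$ for $x\in U$.

For $k\leq r$, define $\sigma_k$ as follows. Take the marginals of $p_1,\dots,p_k$ on $G_1$, delete those that open no element of $\mathcal X_{G_1}$, and replace each remaining marginal $h$ by $h(x)\rho^x(y)$. By $(*)$, the sequence $\sigma_k$ is compatible. It has at most $|\mathcal X_{G_1}|$ layers.

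The number $\mu$ is a weighted average of the values $\mu_x:=E_{p_r}(f|B,x)$ over those $x$ with $p_r(B,x)>0$. Suppose first that $\mu_x\geq\mu$ for one such $x\in U$, and let $\eta>0$. Since $\pi^x(f(x,\cdot)|B^x)=\mu_x$, the induction hypothesis gives a $\tau$ that is compatible with $\mathcal N^x$, has at most $\sum_{j\geq2}|\mathcal X_{G_j}|$ layers, and satisfies $\tau(f(x,\cdot)|B^x)\geq\mu-\eta$. Append the layers of $\tau$, placed on $\{x\}\times\mathcal X_{G'}$, to $\sigma_{r-1}$. The result is compatible by $(*)$. It has at most $\sum_j|\mathcal X_{G_j}|$ layers and gives $f$ a conditional expectation of at least $\mu-\eta$.

If there is no such $x\in U$, the values $\mu_x$ with $x\notin U$ have positive total weight, and their weighted average is at least $\mu$. Since $\rho^x=p_r(\cdot|x)$ for these $x$, this average equals $\sigma_r(f|B)$. ∎

**Proof of Proposition 5.** The first star will have size two, so its ordinary states are $1$ and $2$. For an address $w$ with first coordinate $1$, let $w^+$ be obtained by changing this coordinate to $2$. Call a term $w$ of a wire *spare* if its first coordinate is $1$ and $w^+$ lies on no wire line. In that case $w^+$ is not a term.

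*Adding a star.* Suppose that a wire has $\sigma$ spare terms, and add a star of size $b\geq2$, with $q=2^b-2$ ordinary states, where $q+1\leq\sigma$. We claim that the larger collection has a wire with at least
$$q(\sigma-q-1)\geq2^b\sigma\,(1-2^{1-b})(1-2^b/\sigma)\tag{1}$$
spare terms.

Choose turning points $u_0,\dots,u_q$ among the spare terms, alternately from the two ends: the first, the last, the second, the second last, and so on. For $1\leq i\leq q$, let $W_i$ be the part of the wire from $u_{i-1}$ to $u_i$, traversed in that direction, with new coordinate $i$. For $i<q$, join $W_i$ to $W_{i+1}$ by inserting two terms:
$$\dots,(u_i,i),\ (u_i^+,i),\ (u_i^+,i+1),\ (u_i,i+1),\dots$$
All terms are distinct and ordinary. Consecutive terms lie on opposite sides of a line of one of three kinds.

1. An old wire line with new coordinate $i$. It contains only two terms of $W_i$. It contains no inserted term, because the turning points are spare.
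2. A line along the first star. It has only two ordinary addresses.
3. The line along the new star through $(u_i^+,i)$. It contains only the two terms inserted for this $i$.

So we have a wire. Now let $w$ be a spare term of the old wire that is not a turning point. Then $(w,i)$ belongs to $W_i$ for every $i$. The address $(w^+,i)$ lies on no line of the first kind, because $w$ was spare. It lies on no line of the other two kinds, because $w$ is not a turning point. So $(w,i)$ is spare, which proves the claim.

*Choosing the sizes.* Start with five stars of size two. Keep the first in state $1$, and run through the $16$ combinations of ordinary states of the other four, changing one coordinate at a time (a Gray code). This is a wire with $16$ spare terms.

Now add stars of sizes $3,4,5,\dots$. After adding the star of size $j$, there are $\nu_j:=10+3+4+\dots+j$ nodes. Let $\sigma_j$ be the number of spare terms at that point. The claim gives
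$$\sigma_3\geq54,\qquad\sigma_4\geq546,\qquad\sigma_5\geq15450>\tfrac{15}8\,2^{13},$$
and $\nu_5=22$. If $j\geq6$ and $\sigma_{j-1}\geq2^{2j+1}$, then Eq. (1) gives
$$\sigma_j\geq2^j(1-2^{2-j})\,\sigma_{j-1}\geq4\sigma_{j-1}.$$
By induction, $\sigma_m\geq2^{2m+3}$ for all $m\geq5$. Since $\prod_{j\geq6}(1-2^{2-j})\geq7/8$, we also obtain $\sigma_m\geq\frac32\,2^{\nu_m-9}$.

Every $\nu\geq24$ can be written as $\nu_m+b$ with $m\geq5$ and $2\leq b\leq m+2$. Add a last star of size $b$. Since $2^b/\sigma_m\leq1/64$, Eq. (1) leaves at least $\frac32\cdot\frac12\cdot\frac{63}{64}\,2^{\nu-9}\geq2^{\nu-10}$ spare terms. ∎

**Proof of Proposition 6.** The set $U_1$ meets each line in nothing, in the whole line, or in the two reserved states of the varying star. So the first layer is balanced on every line. It opens all lines $\Lambda\times\{z\}$ with $\Lambda$ not ordinary, and all switch lines at addresses with at least two reserved coordinates.

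The second layer opens two kinds of lines. The first are the lines $\Lambda\times\{z\}$ with $\Lambda$ ordinary and $z\in H(\Lambda)$, which $U_2$ meets in $R(\Lambda)\times\{z\}$. The second are the switch lines at addresses $w\in R(\Lambda)$, which $U_2$ meets in $\{w\}\times H(\Lambda)$. Both intersections have equally many elements on the two sides.

The lines that remain unopened are the switch lines at ordinary addresses, and the lines $\Lambda_t\times\{a_t\}$, $\Lambda_t\times\{\beta\}$, $\Lambda'_t\times\{c_t\}$ and $\Lambda'_t\times\{\gamma\}$. They are disjoint from $U_1\cup U_2$, and a wire line contains only two terms of the wire. The table therefore lists all configurations on them that are not forbidden.

| Line | Configurations that are not forbidden |
|---|---|
| switch line at $x_t$ | $(x_t,a_t),(x_t,\beta)\in V_t$ |
| $\Lambda_t\times\{a_t\}$ | $(x_t,a_t),(y_t,a_t)\in V_t$ |
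| $\Lambda_t\times\{\beta\}$ | $(x_t,\beta),(y_t,\beta)\in V_t$ |
| switch line at $y_t$ | $(y_t,a_t),(y_t,\beta)\in V_t$, and $o_t\in V_{t+1}$ |
| $\Lambda'_t\times\{c_t\}$, for $t<T$ | $o_t,(x_{t+1},a_{t+1})\in V_{t+1}$ |

In each row, the layer that opens the line meets it in two configurations on opposite sides. So $\pi^*$ is compatible. Only its last layer reaches $B$, and that layer is concentrated on $A$. ∎

**Proof of Proposition 7.** Put $\kappa:=p(F)$, $m_0:=1$, and $m_t:=p(o_t)$ for $1\leq t\leq T$. Fix such a $t$, and write
$$u:=p(x_t,a_t),\quad u':=p(y_t,a_t),\quad v:=p(x_t,\beta),\quad v':=p(y_t,\beta),$$
and $S:=u+u'+v+v'+m_t$.

The first four lines in the table meet each other only within $Q_t$. Their forbidden parts are therefore disjoint, and their probabilities add up to at most $2S+\kappa$. Apply $\varepsilon$-fairness to each of the four lines and add the results. Since $o_t$ is on the same side of its switch line as $(y_t,a_t)$, we get
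$$\Delta:=|u-v|+|u-u'|+|v-v'|+|u'+m_t-v'|\leq\kappa+\varepsilon(2S+\kappa).\tag{2}$$
The identity
$$m_t=(u'+m_t-v')+(v'-v)+(v-u)+(u-u')$$
shows that $m_t\leq\Delta$. Comparing $u'$, $v$ and $v'$ with $u$ then gives $S\leq4u+3\Delta$.

For $t\geq2$, consider the line $\Lambda'_{t-1}\times\{c_{t-1}\}$. One side has mass at least $u$, and the other has mass at most $m_{t-1}+\kappa$. Hence
$$u\leq\frac{1+\varepsilon}{1-\varepsilon}(m_{t-1}+\kappa)\leq1.03\,(m_{t-1}+\kappa).$$
This also holds for $t=1$, because $m_0=1$. Together with Eq. (2), it yields
$$S\leq4.12\,(m_{t-1}+\kappa)+3.03\,\kappa+0.06\,S,$$
so $S\leq5m_{t-1}+8\kappa$. Substituting this into Eq. (2), we find
$$m_t\leq10\varepsilon\,m_{t-1}+(1+17\varepsilon)\kappa.$$
Iterating from $m_0=1$ gives the stated bound on $m_T=p(A)$. ∎

**Proof of Theorem 8.** First let $d=0$, and take the net of Section 4.3. Propositions 1 and 6 give $\overline E(A|B)=1$.

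Let $\pi=(p_1,\dots,p_r)$ be compatible, with $r\leq T$, and truncated so that $p_r$ opens $B$. For $\delta>0$, let
$$p^\delta:=\frac1{N_\delta}\sum_{k=1}^r\delta^{k-1}p_k,\qquad N_\delta:=\sum_{k=1}^r\delta^{k-1}.$$
If $p_k$ opens a line $Z$, then $p_k$ is balanced on $Z$. So as $\delta\to0$, the two sides of $Z$ differ in $p^\delta$-mass by $O(\delta^k)$, while $p^\delta(Z)$ has exact order $\delta^{k-1}$. There are finitely many lines, so there is an $M>0$ such that $p^\delta$ is $M\delta$-fair for all small $\delta$.

Only $p_r$ reaches $B=A\cup F$. Proposition 7, multiplied by $N_\delta\delta^{1-r}$, therefore reads
$$p_r(A)\leq N_\delta(10M)^T\delta^{T-r+1}+\frac{1+17M\delta}{1-10M\delta}\,p_r(F).$$
Letting $\delta\to0$ gives $p_r(A)\leq p_r(F)$, that is, $\pi(A|B)\leq1/2$. The depth thus exceeds $T$, and it is at most $2^n$ by Proposition 1.

For general $d$, construct the net of Section 4.3 on $n-d$ nodes and add $d$ isolated fair coins. With $Y:=\{0,1\}^d$, use the events
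$$A':=A\times\{(1,\dots,1)\},\qquad B':=A'\cup(F\times Y).$$
Multiplying each layer of $\pi^*$ by the uniform mass function on $Y$ gives a compatible sequence. This shows that $\overline E(A'|B')=1$.

Now let $(p_1,\dots,p_r)$ be compatible, with $r\leq2^{n-d-13}$ and $p_r$ opening $B'$. Its marginals on the old nodes form a compatible sequence. Indeed, for an old line $Z$, the layer that opens $Z\times Y$ opens each line $Z\times\{y\}$ that it reaches, and so is balanced on all of them.

Likewise, a layer that opens $A\times Y$ is balanced along each new coin within this set, and hence uniform on it. It then reaches $A'$, so it can only be $p_r$. It follows that $p_r(A')=2^{-d}p_r(A\times Y)$, and that the marginal of $p_r$ opens $B$. The case $d=0$ gives $p_r(A\times Y)\leq p_r(F\times Y)$. Therefore $p_r(A'|B')\leq1/(1+2^d)$. ∎

**Proof of Theorem 9.** If $p(A|B)\geq2/3$, then $p(F)\leq p(A)/2$. The fraction in Proposition 7 is at most $1.3$, so $0.35\,p(A)\leq(10\varepsilon)^T$. Hence $p(B)\leq\frac32p(A)\leq5(10\varepsilon)^T$.

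For the second statement, put $\delta:=2^{-n}\varepsilon$. Give weight $\delta^{k-1}$ to each configuration in the support of the $k$-th layer of $\pi^*$, and weight zero to $F$. On a line opened by that layer, the weights of the two sides differ by at most $2^n\delta^k=\varepsilon\delta^{k-1}$, and the line has weight at least $\delta^{k-1}$. Normalising therefore gives an $\varepsilon$-fair $p$. It has $p(F)=0$ and $p(A)\geq2^{-n}\delta^{T+2}\geq\delta^{T+3}$. ∎

**Proof of Corollary 10.** The contexts of the old nodes are unchanged, and the contexts of $e$ are the old configurations. So a sequence is compatible if and only if its marginals on the old nodes are, and the layer that opens an old configuration $x$ assigns $X_e=\mathbb I_B(x)$ to it with conditional probability one. Extending $\pi^*$ by $X_e=\mathbb I_B$ shows that $\overline E(A|X_e=1)=1$.

Suppose that the layer $p_r$ of a compatible sequence opens $\{X_e=1\}$, with $r\leq T$. No earlier layer reaches $B$, and hence $p_r(B,X_e=0)=0$. If $p_r(B)=0$, then $p_r(A|X_e=1)=0$. Otherwise $p_r(A|X_e=1)\leq p_r(A|B)\leq1/2$, by Theorem 8. ∎

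**Proof of Corollary 11.** The upper bound is Proposition 4. For the lower bound, let block $j$ be the net of Section 4.3 on $n_j$ nodes, with events $A_j,F_j$ and with $T_j:=2^{n_j-13}$. Make every node of a block a parent of every node of the next block, leaving the local models unchanged.

We define events recursively. If $A',F'$ are the events for the net on the blocks $2,\dots,m$, whose nodes form $G'$, put
$$A:=A_1\times A',\qquad F:=(F_1\times\mathcal X_{G'})\cup(A_1\times F'),\qquad B:=A\cup F.$$
We prove two statements by induction on $m$. First, some compatible sequence has $\pi(A|B)=1$ and a first layer that does not reach $B$. Second, every compatible sequence that reaches $B$ and has at most $\sum_jT_j$ layers has $\pi(A|B)\leq1/2$. For $m=1$, these are Proposition 6 and Theorem 8.

For the first statement, let $\tau$ be such a sequence for the blocks $2,\dots,m$. Multiply each layer of the sequence $\pi^*$ of block $1$ by the first layer of $\tau$. Then append the remaining layers of $\tau$, placed on $A_1\times\mathcal X_{G'}$. By $(*)$ the result is compatible, and it has the required properties.

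For the second, let $p_r$ open $B$ in a compatible sequence, with $r\leq\sum_jT_j$. We may assume that $p_r(A)>0$. Let $p_k$ be the layer that opens $A_1$, so that $k\leq r$.

If $k\leq T_1$, then Theorem 8, applied to the marginals on block $1$, gives $p_k(F_1)\geq p_k(A_1)>0$. So $k=r$, and $p_r(A)\leq p_r(A_1)\leq p_r(F)$.

If $k>T_1$, the conditionals of $p_k,\dots,p_r$ given $A_1$, where defined, form a compatible sequence with at most $\sum_{j\geq2}T_j$ layers. The last of these opens $A'\cup F'$. The induction hypothesis gives $p_r(A)\leq p_r(A_1\times F')\leq p_r(F)$. ∎

## References

[1] J. De Bock and G. de Cooman. Credal nets under epistemic irrelevance. arXiv:1208.1136, 2012.

[2] J. De Bock and G. de Cooman. Credal networks under epistemic irrelevance: the sets of desirable gambles approach. *International Journal of Approximate Reasoning* 56, 2015.

[3] J. De Bock. Credal networks under epistemic irrelevance. *International Journal of Approximate Reasoning* 85, 2017. arXiv:1701.08661.

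[4] L. Blume, A. Brandenburger and E. Dekel. Lexicographic probabilities and choice under uncertainty. *Econometrica* 59, 1991.

[5] G. Coletti and R. Scozzafava. *Probabilistic Logic in a Coherent Setting*. Kluwer, 2002.

[6] I. Couso and S. Moral. Sets of desirable gambles: conditioning, representation, and precise probabilities. *International Journal of Approximate Reasoning* 52, 2011.

[7] A. Benavoli, A. Facchini, M. Zaffalon and J. Vicente-Pérez. A polarity theory for sets of desirable gambles. arXiv:1705.09574, 2017.

[8] F. G. Cozman and T. Seidenfeld. Independence for full conditional measures, graphoids and Bayesian networks. Technical report, 2007.

[9] F. G. Cozman. Independence for sets of full conditional probabilities, sets of lexicographic probabilities, and sets of desirable gambles. *Proceedings of ISIPTA*, 2013.

[10] D. D. Mauá, C. P. de Campos, A. Benavoli and A. Antonucci. Probabilistic inference in credal networks: new complexity results. *Journal of Artificial Intelligence Research* 50, 2014.

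[11] S. Popescu and D. Rohrlich. Quantum nonlocality as an axiom. *Foundations of Physics* 24, 1994.

[12] I. Hartarsky. Maximal bootstrap percolation time on the hypercube via generalised snake-in-the-box. *Electronic Journal of Combinatorics* 25, 2018.

[13] J. F. Sturm. Error bounds for linear matrix inequalities. *SIAM Journal on Optimization* 10, 2000.

[14] P. Walley. *Statistical Reasoning with Imprecise Probabilities*. Chapman and Hall, 1991.
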